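# Efficient Learning for Spiking Neurons at the Predicted Tempotron Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient algorithm for storing random spike patterns in a tempotron, an integrate-and-fire neuron that classifies its input by firing or staying silent. Rubin, Monasson and Sompolinsky predicted a capacity of $\ln\ln K/(2\ln 2)$ patterns per synapse, where $K$ is the duration of a pattern relative to the neuron's time constants. They also predicted that far below this load the solutions break into small disconnected clusters, as in hard random optimisation problems. We prove that, for large $K$, any fraction below one of the predicted capacity can nevertheless be stored without error, in time nearly linear in the number of input spikes. The result holds for the original continuous-time model with Poisson inputs. The algorithm uses a number of strong synapses, independent of the input dimension, to make the neuron sensitive to its other weights at many scales. It then sets those weights by message passing, one scale after another. To our knowledge, this is the first polynomial-time guarantee for the tempotron at a load that grows with $K$.

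## 1 Introduction

Spiking neurons compute through threshold crossings whose times are defined implicitly by their inputs. A basic model of learning with such neurons is the *tempotron* [1]. It receives spike trains $\Pi_1,\dots,\Pi_N\subset[0,T]$ from $N$ afferents, through synapses with weights $W_1,\dots,W_N$. Its membrane potential is

$$
U(t)=\sum_{i=1}^N W_i\sum_{t'\in\Pi_i}u(t-t'),\qquad u(t)=u_0\big(e^{-t/\tau_m}-e^{-t/\tau_s}\big)\mathbf 1_{\{t\ge0\}},
\tag{1}
$$

where $\tau_m>\tau_s>0$ are the membrane and synaptic time constants. The output is $+1$ if $U$ exceeds a threshold somewhere in $[0,T]$, and $-1$ otherwise.

The freedom to choose when to fire makes this neuron more powerful than a perceptron, which stores two random patterns per synapse [2]. Using extreme value theory and the replica method, Rubin, Monasson and Sompolinsky [3] predicted that the tempotron stores

$$
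\alpha_*(K)=\frac{\ln\ln K}{2\ln2},\qquad K=\frac{T}{\sqrt{\tau_m\tau_s}},
\tag{2}
$$

patterns per synapse, to leading order in $K$.

The same freedom makes training non-convex, because every positive pattern requires a choice of firing time. The analysis in [3] predicts that the solutions form many small disconnected clusters, and compares this geometry with that of hard computational problems. It leaves open whether an efficient algorithm can reach the load (2), or any load that diverges with $K$.

### 1.1 Contributions

We answer this question in Theorem 3.1. For every $\varepsilon>0$ and all large $K$, an algorithm using $O(N^2\log^2N)$ operations stores $(1-\varepsilon)\alpha_*(K)N$ random patterns with probability tending to one. The inputs are Poisson, time is continuous, and the neuron starts from rest, as in the definition in [3].

The main new ingredient is a profile of strong synapses under which the cost of enforcing a label is spread evenly over logarithmic scales of the remaining weights. An exact identity (Lemma B.1) shows that this cost is a relative entropy. Its total is asymptotically $\ln2$ per pattern, which gives the constant in (2). We implement the resulting control by message passing and remove the remaining errors with a Hebbian rule.

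## 2 Related work

**Capacity of spiking classifiers.** The prediction (2) is derived in [3] by comparing the total volume of solutions with the volume of one cluster. The derivation is non-rigorous and supplies no algorithm. A tempotron can also be viewed as a multiple-instance classifier whose instances are times. VC bounds for such classifiers [4] concern worst-case inputs and give no storage guarantee for random ones.

**Training techniques for the tempotron.** The error-correcting rule of Gütig and Sompolinsky [1] stores about three patterns per synapse in simulations. Baldassi, Braunstein and Zecchina [5] study a discretised model by the replica and cavity methods and derive learning protocols from it. Neither work proves a guarantee at a diverging load.

**Message passing and stochastic control.** Optimising a random function through small orthogonal increments goes back to Subag [6] and Montanari [7]. El Alaoui, Montanari and Sellke [8] related this approach to stochastic control. The closest results to our Section 4.1 concern the spherical perceptron [9] and projections of Gaussian point clouds [10]. Huang, Sellke and Sun have also announced a control description of algorithmic thresholds for perceptrons, with a quadratic budget of the kind used here. State evolution originates in [11, 12], and its universality in [13]. We need a version for non-Gaussian, vector-valued entries. We prove it using a self-avoiding cavity recursion like that of Chen and Tang [14].

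**Allocation across scales.** Our threshold profile plays a role similar to power allocation in sparse superposition codes [15, 16]. The controls are Föllmer processes [17], and Lemma B.1 is related to the entropy representation in [18]. The final correction adapts the multistage majority method of Kim and Roche [19]. Neurons with a few strong and many weak synapses have been studied, for a different purpose, in [20].

## 3 The tempotron as a gated classifier

We first describe the mechanism informally. Section 3.1 is motivation and is not used in the proofs.

### 3.1 Strong synapses as gates

Suppose that a spike at a strong synapse produces a sharp peak in the potential, falling short of the threshold by $\theta$. We call this spike a *gate* with *deficit* $\theta$. The neuron fires at the gate if the weak synapses contribute more than $\theta$ at the time of the peak.

If their contribution is standard Gaussian, the probability of firing changes by a constant factor under a shift of order $1/\theta$. Gates with different deficits therefore read the same weights at different resolutions. Fine adjustments can change the outcome at large deficits while leaving the outcome at small deficits intact.

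A window of length $K$ has room for enough gates to use deficits up to about $\sqrt{\ln K}$. The range of $\ln\theta$ thus has length about $\frac12\ln\ln K$. We will store one nat per synapse in each unit of this range.

### 3.2 Model definition

Fix the ratio $\tau_m/\tau_s>1$. Choose units in which $\tau_m\tau_s=1$ and $\int u^2=1$, so that $T=K$. The kernel has a unique maximum $u_*=u(t_*)$, and $u''(t_*)<0$.

**Definition 3.1 (Storage problem).** An instance at load $\alpha$ consists of $P=\lfloor\alpha N\rfloor$ patterns. Pattern $\mu$ has Poisson spike trains $\Pi_{\mu1},\dots,\Pi_{\mu N}$ of rate $1/K$ on $[0,K]$ and a uniform label $y_\mu\in\{\pm1\}$. All these objects are independent. Let $U_\mu$ be the potential (1) of pattern $\mu$. Weights $W\in\mathbb R^N$ and a threshold $\Theta>0$ *store* the instance if

$$
\operatorname{mar}(U_\mu,y_\mu):=y_\mu\Big(\max_{0\le t\le K}U_\mu(t)-\Theta\Big)>0\qquad\text{for every }\mu .
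$$

Arithmetic operations, comparisons, elementary functions, and uniform or Gaussian random draws have unit cost.

### 3.3 Efficient storage

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $K_0$ with the following property. For each $K\ge K_0$ and each*

$$
0<\alpha\le(1-\varepsilon)\frac{\ln\ln K}{2\ln2},
$$

*there is a randomised algorithm that uses $O(N^2\log^2N)$ operations and stores an instance at load $\alpha$ with probability tending to one as $N\to\infty$.*

*Remark 3.1.* The input contains about $\alpha N^2$ spikes, so the running time is nearly linear in its size. As in [3], $N$ tends to infinity with $K$ fixed. The algorithm contains finitely many constants depending on $K,\alpha,\varepsilon$ and the kernel, and the implied constant in its running time depends on these too.

*Remark 3.2.* The theorem is compatible with the clustering predicted in [3], which is derived for weights that give an approximately Gaussian potential. Our strong synapses make the potential non-Gaussian, although their number does not grow with $N$.

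## 4 Training the tempotron

Write

$$
L=\ln K,\qquad \Lambda=\ln L,\qquad \Theta=L^4,\qquad m=1/L .
$$

A quantity is *negligible* if it is $O(L^{-k})$ for every $k$ as $K\to\infty$. We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and upper tail, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable when $p<\infty$.

We divide the afferents into $n_0$ *strong* ones, $\lfloor\varepsilon N/2\rfloor$ *reserve* ones, and the remaining *free* ones. The number $n_0$ will not depend on $N$. The limiting load on the free afferents is then $\alpha'=\alpha/(1-\varepsilon/2)$, and

$$
\alpha'\,(1+\varepsilon/2)\,\frac{2\ln2}{\Lambda}<1 .
\tag{3}
$$

### 4.1 Message passing on binned spike trains

Divide $[0,K]$ into $M$ equal bins. For a free afferent $i$, let $a_{\mu i}\in\mathbb R^M$ be the vector of bin counts of $\Pi_{\mu i}$, with each entry centred and scaled to unit variance.

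Each pattern also has a *mark* $\omega_\mu$, consisting of its label and a finite list of gates specified in Section 4.3. The marks are independent copies of a variable $\omega$, and are independent of the $a_{\mu i}$.

**Definition 4.1 (Program).** Let $\xi^0,\dots,\xi^n$ be independent standard Gaussian vectors in $\mathbb R^M$, independent of $\omega$. A *program* consists of numbers $c_0,\dots,c_n>0$ and square-integrable $\mathbb R^M$-valued functions $f_k=f_k(\omega,\xi^0,\dots,\xi^{k-1})$, with $f_0=0$. Put

$$
Q_{kl}=\alpha'\,\mathbb E\langle f_k,f_l\rangle+c_k^2\mathbf 1_{\{k=l\}},\qquad h^k=\sum_{l\le k}\Gamma_{kl}\xi^l,
$$

where $Q=\Gamma\Gamma^\top$ is the Cholesky factorisation. The *output* of the program is $X=\sum_k(h^k+f_k)$, and its *size* is $(\sum_{k,l}Q_{kl})^{1/2}$.

The next result turns a program into weights.

**Proposition 4.1.** *Let $X$ be the output of a program of size at most $2$. Let $F(\omega,x)\ge0$ be measurable and $1$-Lipschitz in $x$, with $\mathbb EF(\omega,0)^2<\infty$. For every $\eta>0$, a randomised algorithm using only the marks, the $a_{\mu i}$, and $O(N^2)$ operations returns a vector $w$ with $\sum_iw_i=0$ such that, with probability tending to one,*

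$$
|w|\le3,\qquad \Big(\frac1P\sum_\mu F\big(\omega_\mu,\textstyle\sum_iw_ia_{\mu i}\big)^2\Big)^{1/2}\le\|F(\omega,X)\|_2+\eta .
$$

Programs can in turn be obtained from controlled Brownian motions.

**Lemma 4.1.** *Let $B$ be a standard Brownian motion in $\mathbb R^M$, independent of $\omega$. Let $(R_q)_{q\in[0,1)}$ be a matrix-valued process, progressively measurable for the filtration generated by $\omega$ and $B$. If $\alpha'\sup_q\mathbb E\|R_q\|_F^2<1$, then $B_1+\int_0^1R_q\,dB_q$ is an $L^2$ limit of outputs of programs whose sizes tend to one.*

The variable $q$ measures the progress of the algorithm. It is unrelated to the physical time $t$.

### 4.2 A control for the gates

The following proposition is the core of the argument. It says that the labels can be enforced within the budget allowed by Lemma 4.1 and (3).

**Proposition 4.2.** *For all large $K$ there is a measure $\mathfrak n$ on $[1,\sqrt L]$ with integer mass $n_0=K^{o(1)}$ and $\int\bar\Phi\,d\mathfrak n=O(1)$. It is carried by $n_0$ disjoint intervals, each of mass one and length at most $L^{-2}$, and has the following property.*

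*Let $(\theta_\ell)$ be a Poisson process of intensity $\mathfrak n$, let $y$ be an independent uniform sign, and attach an independent Brownian motion $B^\ell$ to each point. There are scalar controls $R^\ell$, adapted to these data and the past of the Brownian motions, such that*

$$
\sup_{q<1}\ \mathbb E\sum_\ell(R^\ell_q)^2\le(1+\varepsilon/2)\frac{2\ln2}{\Lambda},
\tag{4}
$$

*and the variables $X_\ell=B_1^\ell+\int_0^1R^\ell_q\,dB^\ell_q$ satisfy:*

1. *Given $y=+1$, outside an event of negligible probability, some $\ell$ has $X_\ell\ge\theta_\ell+L^{-1/2}$.*
2. *Given $y=-1$, there are functions $X'_\ell$ of $(\theta_\ell,B^\ell)$ such that $\mathbb E\sum_\ell(X_\ell-X'_\ell)^2$ is negligible and, given $\theta_\ell$, the variable $X'_\ell$ is a standard Gaussian conditioned to be at most $\theta_\ell$.*

### 4.3 From gates to membrane potentials

Assign one strong afferent to each of the $n_0$ intervals. If $\bar\theta_i$ is the left endpoint of interval $i$, set

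$$
W_i=(\Theta-\bar\theta_i-4m)/u_* .
\tag{5}
$$

Attach to each spike of this afferent an independent deficit, drawn from $\mathfrak n$ restricted to the interval. The resulting gates $(t_\ell,\theta_\ell)$ of a pattern form a Poisson process of intensity $K^{-1}dt\otimes\mathfrak n$. The mark $\omega$ consists of these gates and the label $y$. It determines the potential $G_\omega\ge0$ generated by the strong afferents.

Identify $\mathbb R^M$ isometrically with the functions in $L^2[0,K]$ that are constant on bins, using the normalised bin indicators as a basis. Write $(u*\chi)(t)=\int_0^tu(t-t')\chi(t')\,dt'$, and define the closed sets

$$
\mathcal C_\omega(b)=\{\chi\in\mathbb R^M:\ \operatorname{mar}(G_\omega+u*\chi,\,y)\ge b\}.
$$

**Proposition 4.3.** *For all large $K$, all $M\ge M_0(K)$ and every $\eta>0$, there is a program of size at most $2$ whose output satisfies $\|\operatorname{dist}(X,\mathcal C_\omega(m))\|_2\le\eta$.*

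### 4.4 Removing the remaining errors

Let $\psi(t)=\int_0^tu$. The *defect* of a potential at margin $b$ is

$$
d_b(U,y)=\inf\{d\ge0:\ \operatorname{mar}(U+yd\psi,y)\ge b\}.
$$

We reduce the defects in rounds $j=0,\dots,j_*-1$, where $j_*=\lceil\frac23\log_2N\rceil$. Round $j$ computes the current defects $d_\mu$ at margin $m_j=2^{-j-1}m$, from above and to accuracy $N^{-2}$. It then takes $N_j=\lfloor2^{-j-2}\varepsilon N\rfloor$ unused reserve afferents and sets

$$
W_i=\sqrt K\,z_i,\qquad z_i=\frac{T_i-\bar T}{N_j},\qquad T_i=\sqrt K\sum_\mu y_\mu d_\mu\big(|\Pi_{\mu i}|-1\big),
\tag{6}
$$

where $\bar T$ is the average of the $T_i$ over these afferents.

**Proposition 4.4.** *There is $\eta_0=\eta_0(K,\alpha,\varepsilon)>0$ with the following property. Suppose that the initial potentials and labels are deterministic and satisfy $\sum_\mu d_{m/2}(U_\mu,y_\mu)^2\le\eta_0N$. Then all margins are positive after the last round, with probability tending to one uniformly over such initial data.*

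> **Algorithm 1: GatedTempotron**
>
> **Input:** spike trains $\Pi_{\mu i}$ and labels $y_\mu$.
>
> 1. Set $W=0$ and $\Theta=L^4$.
> 2. Set the strong weights by (5) and form the marks.
> 3. Apply Proposition 4.1 to a program from Proposition 4.3, and give the free afferents weights $\sqrt K\,w_i$.
> 4. For $j=0,\dots,j_*-1$, set the next block of reserve weights by (6).
>
> **Return** $(W,\Theta)$.

## 5 Conclusion

We showed that random spike patterns can be stored efficiently at the predicted capacity of the tempotron, to leading order in the pattern duration. A fixed set of strong synapses separates the problem into scales, each of which message passing can handle with asymptotically no loss.

The theorem is an achievability result, and we do not prove the matching upper bound predicted in [3]. It is also asymptotic: $K_0$ and the constants in the running time are far too large for practical use. It would be useful to know whether a local learning rule benefits from a similar profile of strong synapses, and whether a diverging load can be reached efficiently when all synapses are weak.

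# Appendix

Appendix A collects the basic estimates. Appendix B constructs the gates and their controls, and Appendix C analyses message passing. Appendices D and E prove Propositions 4.3 and 4.4. These results are combined in Appendix F.

## A Preliminaries

We use three standard facts.

**Moments of sums.** For independent centred random elements $Y_i$ of a Hilbert space and $p\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$
\Big\|\sum_iY_i\Big\|_p\le C_p\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}.
\tag{7}
$$

The same bound holds if the $Y_i$ are independent and centred conditionally on a $\sigma$-field.

**Operator norms** [21]. Consider a matrix with $N$ columns, a proportional number of rows, and i.i.d. entries from a fixed centred law with finite fourth moment. Its operator norm is at most $C\sqrt N$ with probability tending to one.

**Gaussian suprema** (Dudley's bound and the Borell–TIS inequality [22]). Consider a continuous centred Gaussian process on a unit interval, with variances at most $C$ and increment variances at most $C|t-t'|$. Its supremum norm exceeds $x$ with probability at most $C'e^{-cx^2}$, where $C',c>0$ depend only on $C$.

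For absolutely continuous $E$ on $[0,K]$ with $E(0)=0$, define the Hilbert norm $|E|_*=(\int_0^KE'(t)^2dt)^{1/2}$.

**Lemma A.1.** *Let $K\ge1$. There is $C$, depending only on $u$, such that for all $\Delta>0$ and $t\in[0,K]$,*

$$
|E(t)|\le\Delta+CK^2\Delta^{-3}|E|_*^4\,\mathbf 1_{\{\|E\|_\infty>\Delta\}}\,\psi(t).
$$

*Proof.* If $|E(t)|>\Delta$, then $|E(t)|\le\Delta^{-3}|E(t)|^4\le\Delta^{-3}t^2|E|_*^4$. Since $u'(0+)>0$, we have $\psi(t)\ge c\min(t,1)^2\ge ct^2/K^2$. ∎

## B Proof of Proposition 4.2

### B.1 A single gate

For $r\ge0$, define

$$
p_r=1+(r-1)\Phi,\qquad \rho_r=p_r'/p_r,\qquad \kappa_r=p_r(\rho_r')^2/\varphi .
$$

We omit the subscript when it is clear. Since $p''(z)=-zp'(z)$,

$$
\rho'=-\rho\,(z+\rho),\qquad \kappa=(r-1)\rho\,(z+\rho)^2 .
$$

The function $\rho'$ is bounded. For $r=0$, this is the familiar fact that the Gaussian hazard rate has derivative in $(0,1)$.

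Fix a deficit $\theta$, write $s=1-q$, and let $V$ be the strong solution on $[0,1)$ of

$$
dV_q=s^{-1/2}\rho(z_q)\,dq+dB_q,\qquad V_0=0,\qquad z_q=\frac{V_q-\theta}{\sqrt s}.
\tag{8}
$$

This is a Doob transform of Brownian motion. Its law up to time $q$ has density $p(z_q)/p(-\theta)$ with respect to Wiener measure. Consequently $V$ extends to $q=1$, and $V_1$ is a standard Gaussian reweighted by a factor $r$ on $(\theta,\infty)$.

Gaussian integration by parts and Itô's formula give

$$
\mathbb E[V_1\mid\mathcal F_q]=V_q+\sqrt s\,\rho(z_q)=\rho(-\theta)+B_q+\int_0^q\rho'(z_{q'})\,dB_{q'} .
\tag{9}
$$

Thus the control $\rho'(z_q)$ produces the reweighted law, up to the shift $\rho(-\theta)$. Let $c_r(\theta,q)=\mathbb E\rho'(z_q)^2$ be its cost at time $q$.

**Lemma B.1.** *Let $Z$ be standard normal. For every Borel set $J\subset(0,\infty)$ and $q\in(0,1)$,*

$$
\int_Jc_r(\theta,q)\,\frac{p_r(-\theta)}{\varphi(\theta)}\,d\theta=\int\kappa_r(z)\,\mathbb P\big(\sqrt q\,Z-z\in\sqrt s\,J\big)\,dz .
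\tag{10}
$$

*Moreover, with $0\ln0=0$,*

$$
\int\kappa_r\bar\Phi=r\ln r-r+1=:\mathcal E(r).
\tag{11}
$$

*In particular, (10) is at most $q^{-1/2}\mathcal E(r)$.*

*Proof.* The density of $V_q$ gives

$$
p(-\theta)c_r(\theta,q)=\int\kappa(z)\varphi(z)\sqrt{s/q}\;\varphi\Big(\frac{\theta+\sqrt s\,z}{\sqrt q}\Big)dz .
$$

Expanding the squares shows that

$$
\varphi(z)\,\varphi\Big(\frac{\theta+\sqrt s\,z}{\sqrt q}\Big)=\varphi(\theta)\,\varphi\Big(\frac{z+\sqrt s\,\theta}{\sqrt q}\Big).
$$

Dividing by $\varphi(\theta)$ and integrating over $J$ proves (10).

For (11), use $(r-1)\bar\Phi=r-p$ and integrate by parts. The boundary term $\rho(z+\rho)(r-p)$ vanishes at both ends, so

$$
\begin{aligned}
\int\kappa\bar\Phi&=-\int\rho'(z+\rho)(r-p)\\
&=\int\rho\big[(1+\rho')(r-p)-(z+\rho)\rho p\big]\\
&=\int\rho\,(r-p)+r\int\rho\rho' .
\end{aligned}
$$

The last term is absent if $r=0$. It vanishes if $r>0$, because then $\rho(\pm\infty)=0$. The first term equals $\int_1^r(r/p-1)\,dp=\mathcal E(r)$.

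Finally, the probability in (10) is at most $\bar\Phi(z/\sqrt q)\le q^{-1/2}\bar\Phi(z)$. This inequality follows from monotonicity for $z\ge0$, and from concavity of $\Phi$ on $[0,\infty)$ for $z<0$. ∎

### B.2 The distribution of deficits

For $\delta\in(0,1/4)$ and $j\ge1$, put

$$
H_j=(1+\delta)^{j-1}-1,\qquad\lambda_j=H_{j+1}-H_j,\qquad r_j=1+e^{H_j},\qquad I_j=\tfrac12\lambda_je^{-H_j}\ln r_j .
$$

The sum $I=\sum_{j\ge1}I_j$ is a Riemann sum of a decreasing function. Since $H_j\ge(H-1)/2$ for $H\in[H_j,H_{j+1}]$, dominated convergence gives

$$
\lim_{\delta\to0}I=\frac12\int_0^\infty e^{-H}\ln(1+e^H)\,dH=\frac12\int_0^1\ln(1+1/x)\,dx=\ln2 .
$$

Fix $\delta$ so small that $(1+3\delta)I/(1-2\delta)\le(1+\varepsilon/2)\ln2$. Set

$$
\beta=\frac{(1-2\delta)\Lambda}{2I},\qquad A=e^{\sqrt\Lambda}.
$$

For (4) it now suffices to bound the cost by $(1+3\delta)/\beta$.

We use one *stage* for each $j$ with $H_j<\Lambda^2$. There are $\bar j=O(\ln\Lambda)$ stages, and each has $r_j\le2e^{\Lambda^2}$. Define

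$$
s_0=A^{-2},\qquad J_j=A\,s_{j-1}^{-1/2}\,[1,e^{\beta I_j}],\qquad s_j^{-1/2}=A^2e^{\beta I_j}s_{j-1}^{-1/2},\qquad q_j=1-s_j .
$$

These definitions give

$$
\theta\sqrt{s_{j-1}}\ge A,\qquad\theta\sqrt{s_j}\le1/A\qquad(\theta\in J_j).
\tag{12}
$$

They also give $\ln(1/s_{\bar j})\le2\beta I+O(\sqrt\Lambda\ln\Lambda)\le(1-\delta)\Lambda$ for large $K$. Hence every $s_j\ge1/L$, and all deficits satisfy $A\le\theta\le L^{(1-\delta)/2}$.

On $J_j$, let

$$
\mathfrak n(d\theta)=b_j\frac{d\theta}{\varphi(\theta)},\qquad b_j=\frac{\gamma_j\lambda_j}{r_j\beta I_j}=\frac{2\gamma_j}{\beta(1+e^{-H_j})\ln r_j},\qquad\gamma_j\in[1+\delta,1+2\delta].
$$

We have $\mathfrak n(J_j)/\gamma_j\ge\lambda_j/(r_j\varphi(A))$, which tends to infinity uniformly in $j$. We can therefore choose $\gamma_j$ so that $\mathfrak n(J_j)$ is an integer, and cut $J_j$ into intervals of mass one.

The bounds $c\Lambda^{-3}\le b_j\le C/\Lambda$ give the stated properties of $\mathfrak n$:

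- Each interval has length at most $C\Lambda^3\varphi(A)\le L^{-2}$.
- The total mass is at most $C\sqrt L\exp(L^{1-\delta}/2)=K^{o(1)}$.
- Since $\bar\Phi(\theta)\le\varphi(\theta)/\theta$, we have $\int\bar\Phi\,d\mathfrak n\le\sum_jb_j\beta I_j=O(1)$.

All asymptotic estimates below are uniform over stages and deficits. For $r=0$ and $r=r_j$, we have $p_r(-\theta)=1+o(1)$. For either choice of $r$ in each stage,

$$
\int\rho_r(-\theta)^2\,\mathfrak n(d\theta)\le Ce^{2\Lambda^2}\bar\Phi(A),
\tag{13}
$$

which is negligible.

### B.3 The controls

*Step 1: Definition.* If $y=-1$, run (8) with $r=0$ at every gate, driven by $B^\ell$, and set $R_q^\ell=\rho_0'(z_q^\ell)$.

If $y=+1$, run (8) with $r=r_j$ at each gate whose deficit lies in $J_j$. Call this gate *successful* if $z^\ell_{q_j}\ge\Lambda$. Set $R_q^\ell=\rho_{r_j}'(z_q^\ell)$ when $q\in[q_{j-1},q_j)$ and no earlier stage has a successful gate. Set $R_q^\ell=0$ otherwise. These controls are adapted. Their values at $q=0$ are immaterial and may be set to zero.

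*Step 2: Success probabilities.* A gate of stage $j$ is successful with probability at least

$$
\frac{r_j\Phi(\Lambda)}{p_{r_j}(-\theta)}\,\bar\Phi(\theta'),\qquad\theta'=\frac{\theta+\Lambda\sqrt{s_j}}{\sqrt{q_j}} .
$$

By (12), $\theta(\theta'-\theta)=O(\Lambda/A)\to0$. This lower bound is therefore $(1-o(1))r_j\varphi(\theta)/\theta$. The number of successful gates in stage $j$ is Poisson, with mean at least

$$
(1-o(1))\,r_jb_j\beta I_j=(1-o(1))\gamma_j\lambda_j\ge\lambda_j .
$$

Different stages use independent gates and Brownian motions. The event that stages $1,\dots,j-1$ have no successful gate thus has probability at most $e^{-H_j}$, and is independent of stage $j$.

*Step 3: The budget.* Let $q\in[q_{j-1},q_j)$, so that $q=1-o(1)$. Average over the label and apply Campbell's formula and Lemma B.1. The gates of stage $j$ contribute at most

$$
(1+o(1))\frac{b_j}2\Big(\mathcal E(0)+e^{-H_j}\mathcal E(r_j)\Big)=(1+o(1))\frac{b_j}2e^{-H_j}r_j\ln r_j=(1+o(1))\frac{\gamma_j}\beta .
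$$

Other gates are controlled only if $y=-1$. By (12), they satisfy either $\theta\sqrt s\ge A$, or $\theta\sqrt s\le1/A$ and $q\ge1/2$. This also describes all gates when $q<q_0$ or $q\ge q_{\bar j}$. By (10), their total contribution is at most

$$
\frac C\Lambda\int\kappa_0(z)\Big[\mathbb P(|Z|\ge A+z)+\min\{2\bar\Phi(z),1/A\}\Big]dz .
$$

The bracket tends to zero pointwise and is at most $4\bar\Phi(z)$. By (11) and dominated convergence, this contribution is $o(1/\Lambda)$. The total cost is at most $(1+3\delta)/\beta$, which proves (4).

*Step 4: The outcomes.* For $y=-1$, take $X'_\ell=V_1^\ell$. Equation (9) gives $X'_\ell-X_\ell=\rho_0(-\theta_\ell)$, so part 2 follows from (13).

For $y=+1$, a successful gate exists with probability at least $1-e^{-\Lambda^2}$. Let $\ell$ be the one with the smallest deficit, and let $j$ be its stage. This gate is controlled exactly on $[q_{j-1},q_j)$. Since $\rho_{r_j}\ge0$, equation (9) yields

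$$
X_\ell\ge\theta_\ell+\Lambda\sqrt{s_j}+(B^\ell_1-B^\ell_{q_j})-E_\ell,\qquad E_\ell=\rho_{r_j}(-\theta_\ell)+\int_0^{q_{j-1}}\rho'_{r_j}(z_q^\ell)\,dB_q^\ell .
$$

The choice of $(j,\ell)$ is determined by time $q_j$. The Brownian increment is therefore at least $-\frac12\Lambda\sqrt{s_j}$, except with probability at most $e^{-\Lambda^2/8}$.

Define $E_\ell$ in the same way for every gate, using its own stage. For $r\ge1$ we have $0\le\rho_r\le r\varphi$, so $\kappa_r(z)\le Cr^4(1+z^2)\varphi(z)$. By (10), (12) and the Itô isometry, the expected sum of the squared stochastic integrals is at most

$$
C\sum_{j\le\bar j}r_j^4\int(1+z^2)\varphi(z)\,\mathbb P(|Z|\ge A+z)\,dz\le C\bar j\,e^{4\Lambda^2-A^2/10}.
$$

Together with (13), this shows that $\mathbb E\sum_\ell E_\ell^2$ is negligible. Outside an event of negligible probability, all $|E_\ell|\le1/L$, and the chosen gate satisfies

$$
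X_\ell\ge\theta_\ell+\tfrac12\Lambda L^{-1/2}-L^{-1}\ge\theta_\ell+L^{-1/2}.
$$

This proves part 1. ∎

## C Message passing

*Proof of Lemma 4.1.* For $0\le k\le n$, let $\xi^k=\sqrt n\,(B_{(k+1)/n}-B_{k/n})$. Put $f_0=0$ and

$$
f_k=\mathbb E\Big[\int_{(k-1)/n}^{k/n}R_q\,dB_q\ \Big|\ \omega,\xi^0,\dots,\xi^{k-1}\Big],\qquad1\le k\le n .
$$

These variables are orthogonal, and $\alpha'\mathbb E|f_k|^2<1/n$. Choosing $c_k^2=1/n-\alpha'\mathbb E|f_k|^2$ makes $Q$ equal to $1/n$ times the identity. The size is $\sqrt{1+1/n}$. Later Brownian increments are independent of the past, so the output is

$$
B_{1+1/n}+\mathbb E\Big[\int_0^1R_q\,dB_q\ \Big|\ \omega,\xi^0,\dots,\xi^{n-1}\Big].
$$

Martingale convergence along dyadic $n$ proves the claim. ∎

For the rest of this appendix, $N$ denotes the number of free afferents, so $P/N\to\alpha'$. The symbols $O(\cdot)$, applied to random variables, refer to every fixed $L^p$ norm.

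**Lemma C.1.** *Let $a_1,a_2,\dots$ be $O(N)$ distinct vectors among the $a_{\mu i}$. Let $r_i=O(N^{-1/2})$ be a function of the data and independent seeds that does not involve $a_i$. Suppose that, for $j\ne i$, replacing $a_j$ by zero changes $r_i$ by $O(N^{-1})$. Then $N^{-1/2}\sum_ia_ir_i\to0$ in $L^2$. The $r_i$ may be scalars, or vectors with the products read as inner products.*

*Proof.* Expand the square of the sum. Each diagonal term has expectation $O(N^{-1})$. For $i\ne j$, let $r_i^{(j)}$ be $r_i$ with $a_j$ replaced by zero. Independence and centring give

$$
\mathbb E\langle a_ir_i,a_jr_j\rangle=\mathbb E\big\langle a_i(r_i-r_i^{(j)}),\,a_j(r_j-r_j^{(i)})\big\rangle=O(N^{-2}).
$$

The normalised sum therefore has second moment $O(N^{-1})$. ∎

*Proof of Proposition 4.1.*

*Step 1: The iteration.* Approximate each $f_k$ in $L^2$ by a trigonometric polynomial in $\xi^0,\dots,\xi^{k-1}$, with coefficients depending on a finite quantisation of $\omega$. The Cholesky factor is continuous at the positive definite matrix $Q$, so the output and size change by arbitrarily little.

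Since $\Gamma$ is triangular and invertible, we can write the new $f_k$ as a function of $(\omega,h^{<k})$. It is bounded, has bounded first and second derivatives in $h$, and can be evaluated in $O(1)$ operations. We work with this program from now on.

Define $(\mathsf Av)_\mu=N^{-1/2}\sum_ia_{\mu i}v_i$ and $b_{kl}=\alpha'\mathbb E\operatorname{div}_{h^l}f_k$. Using independent standard Gaussian seeds $g^k\in\mathbb R^N$, compute

$$
\hat f_\mu^k=f_k(\omega_\mu,\hat h_\mu^{<k}),\qquad
\hat v^k=c_kg^k+\mathsf A^\top\hat f^k-\sum_{l<k}b_{kl}\hat v^l,\qquad
\hat h^k=\mathsf A\hat v^k-\hat f^k
\tag{14}
$$

for $k=0,\dots,n$. Return $N^{-1/2}\sum_k\hat v^k$, with its coordinate average subtracted. This takes $O(N^2)$ operations.

*Step 2: Cavity variables.* Call patterns *rows* and afferents *columns*. For a set $S$ of rows and columns, and $i,\mu\notin S$, define recursively

$$
\begin{aligned}
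f_\mu^k(S)&=f_k(\omega_\mu,h_\mu^{<k}(S)),\\
v_i^k(S)&=c_kg_i^k+N^{-1/2}\sum_{\nu\notin S}\langle a_{\nu i},f_\nu^k(S\cup\{i\})\rangle,\\
h_\mu^k(S)&=N^{-1/2}\sum_{j\notin S}a_{\mu j}v_j^k(S\cup\{\mu\}).
\end{aligned}
$$

We omit braces in arguments, and omit $S$ when it is empty. A variable with argument $S$ involves no data or seeds from the rows and columns in $S$. In each sum, the displayed vectors $a$ are therefore independent of all their coefficients, and the conditional form of (7) applies.

Induction in the order $v^0,h^0,v^1,h^1,\dots$ gives, uniformly in $S$:

- **(a)** All cavity variables are $O(1)$.
- **(b)** Adding one index to $S$ changes a variable by $O(N^{-1/2})$.
- **(c)** Replacing $a_{\nu j}$ by zero changes variables with subscript $\nu$ or $j$ by $O(N^{-1/2})$, and all others by $O(N^{-1})$.

For (b), at most one summand is removed, and the other coefficients change by $O(N^{-1/2})$. For (c), a sum with subscript $\nu$ or $j$ loses at most one summand and is otherwise unchanged. In any other sum, one coefficient changes by $O(N^{-1/2})$ and the rest by $O(N^{-1})$, so (7) gives $O(N^{-1})$.

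*Step 3: Limiting laws.* We claim that, in probability,

$$
\frac1N\sum_iv_i^k\to0,\qquad\frac1N\sum_iv_i^kv_i^l\to Q_{kl}\quad(l\le k),
\tag{15}
$$

$$
\frac1P\sum_\mu\Psi(\omega_\mu,h_\mu^{\le k})\to\mathbb E\Psi(\omega,h^{\le k}).
\tag{16}
$$

Here $\Psi$ is any measurable function that is continuous in $h$ and satisfies $|\Psi|\le\Psi_0(\omega)+C|h|^2$, with $\Psi_0$ integrable.

Assume the claims below $k$, and fix distinct columns $i,j$. Given everything outside these columns, $v_i^{\le k}(j)$ and $v_j^{\le k}(i)$ are independent, and each is a sum of independent centred vectors. Their conditional covariances tend to the leading block of $Q$, by (b) and (16) at $k-1$. For $k=0$ this holds because $f_0=0$. Lyapunov's central limit theorem shows that the pair converges to two independent Gaussians with that covariance. By (b), so does $(v_i^{\le k},v_j^{\le k})$. Exchangeability, (a) and a variance calculation give (15).

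Next fix distinct rows $\mu,\nu$. The same argument, using (15), shows that $(h_\mu^{\le k}(\nu),h_\nu^{\le k}(\mu))$ converges to two independent copies of $h^{\le k}$. This pair is independent of $(\omega_\mu,\omega_\nu)$. By (b) and exchangeability, (16) holds for bounded $\Psi$. Truncation and (a) give the general case.

*Step 4: The cavity variables approximately solve (14).* We show that, with errors tending to zero in $L^2$,

$$
(\mathsf Av^k)_\mu=h_\mu^k+f_\mu^k+o(1),\qquad
(\mathsf A^\top f^k)_i=v_i^k-c_kg_i^k+\sum_{l<k}b_{kl}v_i^l+o(1).
\tag{17}
$$

For the first identity, fix $\mu$ and write

$$
v_i^k=v_i^k(\mu)+N^{-1/2}\langle a_{\mu i},f_\mu^k(i)\rangle+r_i,\qquad
r_i=N^{-1/2}\sum_{\nu\ne\mu}\langle a_{\nu i},f_\nu^k(i)-f_\nu^k(i,\mu)\rangle .
$$

Multiply by $N^{-1/2}a_{\mu i}$ and sum over $i$. The first term gives $h_\mu^k$. The second gives $f_\mu^k+o(1)$, by (b) and the convergence of $N^{-1}\sum_ia_{\mu i}a_{\mu i}^\top$ to the identity. The variable $r_i$ does not involve $a_{\mu i}$, and (b) and (c) verify the other hypotheses of Lemma C.1. The third term is therefore $o(1)$.

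For the second identity, fix $i$. Put

$$
\tilde h_\mu^l=h_\mu^l-N^{-1/2}a_{\mu i}v_i^l(\mu),\qquad r_\mu=f_k(\omega_\mu,\tilde h_\mu^{<k})-f_\mu^k(i).
$$

Neither variable involves $a_{\mu i}$. By (b) and (c), Lemma C.1 applies to $(r_\mu)$ along column $i$. Taylor's formula and (b) give

$$
f_\mu^k=f_\mu^k(i)+r_\mu+N^{-1/2}\sum_{l<k}v_i^l\,\partial_{h^l}f_k(\omega_\mu,h_\mu^{<k}(i))\,a_{\mu i}+O(N^{-1}).
$$

Pair with $N^{-1/2}a_{\mu i}$ and sum over $\mu$. The first term gives $v_i^k-c_kg_i^k$, and the second and last terms give $o(1)$. The derivative matrices are bounded and independent of column $i$. A conditional variance bound, followed by (b) and (16), therefore gives

$$
\frac1N\sum_\mu\big\langle a_{\mu i},\partial_{h^l}f_k(\omega_\mu,h_\mu^{<k}(i))\,a_{\mu i}\big\rangle\to b_{kl}
$$

in probability. All moments are bounded, so the convergence holds in every $L^p$. This proves (17).

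*Step 5: Comparison.* By exchangeability, the errors in (17) have mean square tending to zero when averaged over rows or columns. The operator norm of $\mathsf A$ is bounded with probability tending to one, and the $f_k$ are Lipschitz. Induction on $k$ gives

$$
N^{-1}|\hat v^k-v^k|^2+N^{-1}|\hat h^k-h^k|^2\to0
$$

in probability, where $h^k=(h^k_\mu)_\mu$.

By (15), subtracting the coordinate average changes the returned vector by $o(1)$ in norm, and $|w|$ tends to the size of the program. The vectors $\sum_iw_ia_{\mu i}$ agree with $\sum_k(h_\mu^k+f_\mu^k)$ up to a vanishing mean square error. Apply (16) with $\Psi=F(\omega,\sum_k(h^k+f_k))^2$, and use the Lipschitz property of $F$. Taking the approximation in Step 1 sufficiently accurate proves the proposition. ∎

## D Proof of Proposition 4.3

All estimates in this appendix are uniform in $M\ge M_0(K)$. Let $Z$ be a standard Gaussian vector in $\mathbb R^M$.

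Since $u(0)=0$, we have $(u*Z)'=u'*Z$. Both $u*Z$ and $u'*Z$ have bounded variances and increment variances at most $C|t-t'|$. A union bound over unit intervals and Gaussian moment bounds give, for large $K$,

$$
\mathbb P\big(\|u*Z\|_\infty+\|u'*Z\|_\infty>L\big)\le e^{-cL^2},\qquad\mathbb E|u*Z|_*^p\le C_pK^{p/2}.
\tag{18}
$$

*Step 1: Embedding the gates.* Call $\omega$ *regular* if its spike times $t_\ell$ are at least $3L^2$ from each other and from $\{0,K\}$. The probability of an irregular mark is at most $Cn_0^2L^2/K=K^{-1+o(1)}$.

For a regular mark, restrict $u(t_\ell+t_*-\cdot)$ to $[t_\ell+t_*-L^2,\,t_\ell+t_*]$, project it onto $\mathbb R^M$, and normalise it. Call the result $e_\ell$. Choose $M_0(K)\ge K$ large enough. The $e_\ell$ then have disjoint supports, and exponential decay and Lipschitz continuity of $u$ give

$$
(u*\chi)(t_\ell+t_*)=\langle e_\ell+e'_\ell,\chi\rangle\quad(\chi\in\mathbb R^M),\qquad|e'_\ell|\le K^{-2}.
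$$

Let $B$ be a Brownian motion in $\mathbb R^M$, independent of $\omega$. Given a regular mark, the $B^\ell=\langle e_\ell,B\rangle$ are independent Brownian motions. Use the controls of Proposition 4.2 to define $R_q=\sum_\ell R_q^\ell e_\ell e_\ell^\top$. For an irregular mark, set $R=0$. Put

$$
X^\circ=B_1+\int_0^1R_q\,dB_q .
$$

By (3) and (4), Lemma 4.1 applies to $X^\circ$. Also $\mathbb E|X^\circ-B_1|^2\le1$, and $\langle e_\ell,X^\circ\rangle=X_\ell$ for regular marks. The next two steps show that

$$
\mathbb E\operatorname{dist}(X^\circ,\mathcal C_\omega(2m))^2\quad\text{is negligible.}
\tag{19}
$$

For a regular mark, call $\chi$ *tame* if $\|u*\chi\|_\infty+\|u'*\chi\|_\infty\le L$ and all $|\langle e'_\ell,\chi\rangle|\le1/K$. By (18) and a union bound over gates, the probability that $\omega$ is regular and $B_1$ is not tame is at most $2e^{-cL^2}$.

*Step 2: Positive labels.* Outside an event of negligible probability, $\omega$ is regular, $B_1$ is tame, $|X^\circ-B_1|\le K$, and some $X_\ell\ge\theta_\ell+L^{-1/2}$. In that case the potential $G_\omega+u*X^\circ$ at time $t_\ell+t_*$ is at least

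$$
\Theta-4m+L^{-1/2}-2/K\ge\Theta+2m,
$$

so the distance in (19) is zero.

On the exceptional event, we can force firing at time $K$ by adding a multiple of the projection of $u(K-\cdot)$. This projection has norm at least $1/2$. The function $X^\circ-B_1$ vanishes on $[K-2L^2,K]$, so

$$
\operatorname{dist}(X^\circ,\mathcal C_\omega(2m))\le C\big(\Theta+|(u*B_1)(K)|+|X^\circ-B_1|/K\big).
$$

The first two terms have negligible second moment on the exceptional event, by Cauchy–Schwarz. The last has second moment at most $K^{-2}$.

*Step 3: Negative labels.* Put $X'=X^\circ+\sum_\ell(X'_\ell-X_\ell)e_\ell$ for regular marks, and $X'=B_1$ otherwise. Since $\mathbb E|X'-X^\circ|^2$ is negligible, it suffices to prove (19) for $X'$.

Given $\omega$, the density of $X'$ with respect to the standard Gaussian is at most $\prod_\ell\Phi(\theta_\ell)^{-1}$. This bound has second moment

$$
\exp\int(\Phi^{-2}-1)\,d\mathfrak n=O(1).
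$$

By Cauchy–Schwarz, (18) and the estimate on tameness therefore hold for $X'$, with different constants.

Suppose that $\omega$ is regular and $X'$ is tame, and fix $t$. Gates farther than $L^2$ from $t$ contribute at most $1/K$ in total to $G_\omega(t)$. If there is no nearer gate, the potential is at most $L+1$.

Otherwise there is exactly one nearer gate $\ell$. Put $x=\min(|t-t_\ell-t_*|,1)$. Then

$$
u(t-t_\ell)/u_*\le1-cx^2,\qquad(u*X')(t)\le\theta_\ell+1/K+2Lx .
$$

The deficit $\theta_\ell$ is within $L^{-2}$ of the endpoint used in (5). The potential at $t$ is thus at most

$$
\Theta-4m+L^{-2}+2/K+2Lx-\tfrac12c\Theta x^2\le\Theta-4m+O(L^{-2})\le\Theta-2m .
$$

Hence $X'\in\mathcal C_\omega(2m)$ outside an event of probability at most $K^{-1+o(1)}$.

To bound the distance on that event, let $|\omega|$ be the number of gates. Let $\chi_\ell$ be the indicator of the bins meeting $[t_\ell,t_\ell+1]\cap[0,K]$. Then $|\chi_\ell|\le2$. The bound $\int_{(x-1)_+}^xu\ge c\,u(x)^2$ for $x\ge0$ gives $(u*\chi_\ell)(t)\ge c\,u(t-t_\ell)^2$. If $|\omega|\ge1$, apply

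$$
\frac u{u_*}\le\frac1{2|\omega|}+\frac{|\omega|u^2}{2u_*^2}
$$

to each gate. We obtain $G_\omega\le\Theta/2+C\Theta|\omega|\sum_\ell u*\chi_\ell$, which also holds when $|\omega|=0$.

Subtract this multiple of $\sum_\ell\chi_\ell$ from $X'$. Then subtract the constant function supplied by Lemma A.1, with $E=u*X'$ and $\Delta=L$. The resulting potential is at most $\Theta/2+L$. The constant function $1$ has norm $\sqrt K$, so

$$
\operatorname{dist}(X',\mathcal C_\omega(2m))\le C\Theta|\omega|^2+CK^{5/2}|u*X'|_*^4\,\mathbf 1_{\{\|u*X'\|_\infty>L\}} .
$$

Since $\mathbb E|\omega|^8=K^{o(1)}$, the first term has second moment at most $K^{-1/2+o(1)}$ on the exceptional event. The second has second moment at most $K^{O(1)}e^{-cL^2}$. This completes the proof of (19).

*Step 4: Arbitrary accuracy at fixed $K$.* Put $\eta_k=4^{-k}L^{-4}$ and $m^{(k)}=(1+2^{-k})m$. We construct programs whose outputs satisfy

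$$
\|\operatorname{dist}(X^{(k)},\mathcal C_\omega(m^{(k)}))\|_2\le\eta_k .
\tag{20}
$$

For $k=0$, Lemma 4.1 and (19) supply such a program of size at most $3/2$.

Given $X^{(k)}$, choose measurably a nearest point $Y\in\mathcal C_\omega(m^{(k)})$. Append the function $f=Y-X^{(k)}$ to the program. Choose the accompanying $c>0$ so that the new diagonal entry of $Q$ is $\sigma_k^2=2\alpha'\eta_k^2$. Earlier rows of the Cholesky factor do not change. Therefore

$$
X^{(k+1)}=Y+\sigma_kZ,
$$

where $Z$ is standard Gaussian, though not necessarily independent of $Y$.

Let $\Delta=m^{(k)}-m^{(k+1)}$. For large $K$, we have $\Delta/\sigma_k\ge L$ for every $k$. Lemma A.1 gives

$$
\operatorname{dist}(X^{(k+1)},\mathcal C_\omega(m^{(k+1)}))\le CK^{5/2}\sigma_k\,|u*Z|_*^4\,\mathbf 1_{\{\|u*Z\|_\infty>L\}} .
$$

By (18), the $L^2$ norm of the right side is at most $\eta_k/4$ for large $K$, uniformly in $k$. This proves (20).

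The size is the standard deviation of one coordinate of $\sum_lh^l$. Appending a step increases it by at most $\sigma_k$, and $\sum_k\sigma_k\le1/2$. Since $m^{(k)}\ge m$ and $\eta_k\to0$, the proposition follows. ∎

## E Proof of Proposition 4.4

Constants may now depend on $K,\alpha,\varepsilon$. Define the centred inputs

$$
x_{\mu i}(t)=\sqrt K\sum_{t'\in\Pi_{\mu i}}u(t-t')-\psi(t)/\sqrt K .
\tag{21}
$$

The norm $|x_{\mu i}|_*$ has moments of all orders, and the Poisson covariance formula gives $\mathbb E[\sqrt K(|\Pi_{\mu i}|-1)x_{\mu i}]=\psi$.

*Step 1: One round.* Condition on the past before round $j$, and write $D_j=\sum_\mu d_\mu^2$ for the computed defects. Since $\sum_iz_i=0$, the round adds to $U_\mu$ the potential

$$
\sum_iz_ix_{\mu i}=y_\mu d_\mu\psi+E_\mu,\qquad
E_\mu=\frac1{N_j}\sum_i\big(T_ix_{\mu i}-\mathbb E[T_ix_{\mu i}]\big)-\frac{\bar T}{N_j}\sum_ix_{\mu i}.
$$

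By (7), $\|T_i\|_p\le C_p\sqrt{D_j}$. Different afferents are independent, so Hölder's inequality and (7) give

$$
\big\||E_\mu|_*\big\|_p\le C_p\sqrt{D_j/N_j}.
\tag{22}
$$

The potential $U_\mu+y_\mu d_\mu\psi$ has margin at least $m_j$. Lemma A.1 with $\Delta=m_{j+1}$ therefore yields

$$
D_{j+1}\le C2^{6j}\sum_\mu|E_\mu|_*^8+2PN^{-4}.
\tag{23}
$$

Let $\mathcal G_j$ be the event $D_j\le3\eta_02^{-4j}N$. The event $\mathcal G_0$ holds for large $N$, and the last term of (23) is $o(2^{-4j_*}N)$. On $\mathcal G_j$, equations (22), (23) and Markov's inequality give

$$
\mathbb P(\mathcal G_{j+1}^c\mid\text{past})\le C\eta_0^32^{-2j}.
\tag{24}
$$

*Step 2: Concentration in a fixed round.* Fix $j$, let $N\to\infty$, and work on $\mathcal G_j$. Let $z^{(\mu)}$ be the vector (6) computed with $d_\mu$ replaced by zero. Put $Y_\mu=|\sum_iz_i^{(\mu)}x_{\mu i}|_*^8$, and let $\bar Y_\mu$ be its conditional expectation given the other patterns. By (7), $\bar Y_\mu\le C|z^{(\mu)}|^8$.

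Both $z$ and $E_\mu$ are linear in the defects. Hence $|z-z^{(\mu)}|$ and $|E_\mu-\sum_iz_i^{(\mu)}x_{\mu i}|_*$ are $O(d_\mu/\sqrt N)$ in every $L^p$.

For $\nu\ne\mu$, replacing $d_\nu$ by zero changes $Y_\mu-\bar Y_\mu$ by $O(d_\nu/\sqrt N)$ in $L^2$. The modified variable does not involve pattern $\nu$, so it is uncorrelated with $Y_\nu-\bar Y_\nu$. Since $\sum_\nu d_\nu^2=O(N)$, it follows that $P^{-1}\sum_\mu(Y_\mu-\bar Y_\mu)\to0$ in $L^2$.

Chebyshev's inequality also gives $|z|^2\le N_j^{-2}\sum_iT_i^2\le2KD_j/N_j$ with probability tending to one. Substituting these estimates in (23),

$$
D_{j+1}/N\le C\eta_0^42^{-6j}+o_{\mathbb P}(1),
$$

where $C$ does not depend on $j$. Choose $\eta_0$ so that $C\eta_0^3<1/8$. The probability in (24) then tends to zero for each fixed $j$, uniformly over pasts in $\mathcal G_j$.

*Step 3: Termination.* The bound (24) is summable in $j$. By dominated convergence, all the events $\mathcal G_0,\dots,\mathcal G_{j_*}$ hold with probability tending to one. Every final margin is then at least

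$$
2^{-j_*-1}m-\|\psi\|_\infty\sqrt{3\eta_0N}\,2^{-2j_*}.
$$

This is positive for large $N$, because $2^{j_*}\ge N^{2/3}$. ∎

## F Proof of Theorem 3.1

Fix $K$ large enough for Propositions 4.2 and 4.3. Take $\eta_0$ from Proposition 4.4, and note that it does not depend on $M$. We will choose $M$ first and an accuracy $\eta$ second.

*Step 1: The free weights.* Take the program of Proposition 4.3 with accuracy $\eta$, and let $F(\omega,x)=\operatorname{dist}(x,\mathcal C_\omega(m))$. This function is $1$-Lipschitz, and $F(\omega,0)\le F(\omega,X)+|X|$ is square-integrable. Proposition 4.1 gives $w$ with $\sum_iw_i=0$. Writing $\hat X_\mu=\sum_iw_ia_{\mu i}$, we have, with probability tending to one,

$$
|w|\le3,\qquad\sum_\mu F(\omega_\mu,\hat X_\mu)^2\le4\eta^2P .
\tag{25}
$$

Since the free weights sum to zero, the potential after line 3 of Algorithm 1 is exactly

$$
U_\mu=G_{\omega_\mu}+u*\hat X_\mu+E_\mu,\qquad E_\mu=\sum_iw_i(x_{\mu i}-u*a_{\mu i}),
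$$

with $x_{\mu i}$ as in (21).

*Step 2: The binning error.* Condition on all bin counts, marks and seeds. This fixes $w$, while the spikes of free afferents remain independent and uniform within their bins. The variables $x_{\mu i}-u*a_{\mu i}$ are thus conditionally independent and centred. They satisfy

$$
|x_{\mu i}-u*a_{\mu i}|_*\le\epsilon_M|\Pi_{\mu i}|,\qquad
\epsilon_M=\sqrt K\sup_{|t-t'|\le K/M}|u(\cdot-t)-u(\cdot-t')|_*,
$$

and $\epsilon_M\to0$ as $M\to\infty$.

For $p=8,16$, inequality (7) and Jensen's inequality bound the conditional expectation of $P^{-1}\sum_\mu|E_\mu|_*^p$ by

$$
C_p\,\epsilon_M^p\,|w|^p\max_i\frac1P\sum_\mu|\Pi_{\mu i}|^p .
$$

A fourth-moment bound and a union bound show that the maximum is bounded by an absolute constant with probability tending to one. The $E_\mu$ are conditionally independent, so Chebyshev's inequality gives

$$
\frac1P\sum_\mu|E_\mu|_*^8\le C\epsilon_M^8+o_{\mathbb P}(1),
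\tag{26}
$$

with $C$ independent of $M$.

*Step 3: Exact storage.* For $\chi\in\mathbb R^M$, positivity of $u$ gives $|(u*\chi)(t)|\le\sqrt{M/K}\,|\chi|\,\psi(t)$. Apply this to the difference between $\hat X_\mu$ and a nearest point of $\mathcal C_{\omega_\mu}(m)$. Apply Lemma A.1 to $E_\mu$ with $\Delta=m/2$. We obtain

$$
d_{m/2}(U_\mu,y_\mu)\le\sqrt{M/K}\,F(\omega_\mu,\hat X_\mu)+C|E_\mu|_*^4,
$$

again with $C$ independent of $M$.

Choose $M$ large and then $\eta$ small. By (25) and (26), $\sum_\mu d_{m/2}(U_\mu,y_\mu)^2\le\eta_0N$ with probability tending to one. The reserve inputs are independent of everything used so far. Proposition 4.4, applied conditionally, shows that Algorithm 1 stores the instance with probability tending to one.

*Step 4: Running time.* With probability tending to one, every pattern has at most $2N$ spikes; otherwise the algorithm stops. Sorting the spikes takes $O(N^2\log N)$ operations, and lines 1–3 take $O(N^2)$.

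Between consecutive spikes, $U_\mu+y_\mu d\psi$ is a constant plus two exponentials. Its maximum on such an interval has a closed form, so one margin can be evaluated in $O(N)$ operations. On the events $\mathcal G_j$, all defects are $O(\sqrt N)$; the algorithm stops if this bound fails. Bisection then computes each defect to accuracy $N^{-2}$ using $O(\log N)$ evaluations.

There are $O(N)$ patterns and $O(\log N)$ rounds, and the updates (6) take $O(N^2)$ operations in total. The running time is therefore $O(N^2\log^2N)$. ∎
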